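\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{corollary}{\textbf{Corollary}}[section]
\newtheorem{definition}{\textbf{Definition}}[section]
\newtheorem{remark}{\textbf{Remark}}[section]
\newtheorem{example}{\textbf{Example}}[section]
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\pp}{\mathfrak p}
\newcommand{\bg}{\mathbf g}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\fin}{\hfill$\blacktriangleleft$}

\begin{document}
\title{Prescribed-time symmetries of time-invariant ODE systems: clocks and local analytic normal forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask which time-invariant ordinary differential equation (ODE) systems have a symmetry that sends a finite time to infinity, as symmetry-based prescribed-time observers require. For smooth undisturbed systems whose output does not obey a first-order equation of its own, the time map must be a M\"obius transformation of $t$ or of $e^{-\lambda t}$. For analytic systems near an equilibrium fixed by the symmetry, whose linearization is observable and has independent outputs and no directly measured mode, we give necessary and sufficient normal forms for any number of outputs. Up to time-dependent coordinates, the system is either a homogeneous system plus a multiple of the generator of its dilation, or a bank of integrators whose output map is governed by a homogeneous vector field. With one output, time-independent coordinates suffice, and exactly three nonlinearizable systems of this class share the time map $t/(1-\pp t)$ with the double integrator. For the first family with positive weights, the symmetry yields a global prescribed-time observer.
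\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{rescribed-time} observers reconstruct the state of a system by a deadline fixed in advance. Like their feedback counterparts, they rely on gains that diverge at the deadline (\cite{SWHK}, \cite{HK}) or on a change of time scale that stretches the finite horizon onto a half line (\cite{SA}). Such a change usually produces a different, time-varying system. Battilotti \cite{B}, extending the symmetry approach of \cite{BMR} to groups that act on time, observed that if the stretching is part of a \emph{symmetry}, then an asymptotic observer for the system itself can be turned into a prescribed-time observer. He calls these symmetries BU-transforming (bounded to unbounded). His design \cite[Theorem 5.4]{B} is stated for linear systems, takes the symmetry as a hypothesis, and is illustrated on the double integrator with the time map $t/(1-\pp t)$. We ask the question that this hypothesis raises: \emph{which systems have a BU symmetry?}

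The closest earlier work is in the group analysis of differential equations. Scalar ODEs with symmetries are classified by Lie's theory (\cite{Olver}, \cite{ML}, \cite{CO}), and the local analytic theory of the second-order case is developed in \cite{FL}. For systems of ODEs the general results mostly concern equations of equal order: bounds on the dimension of the symmetry algebra, the systems that attain the largest dimensions, and linear second-order systems (\cite{BLP} and references therein, \cite{CDT}; see also \cite{KS}). M\"obius maps of $t$ and of $e^{-\lambda t}$ are familiar from the free particle and the oscillators (\cite{Nie}, \cite{AP}). We know of no classification for nonlinear systems with arbitrarily many outputs and arbitrary observability indices.

Our results, and their relation to this literature, are the following:

\noindent
- in Section \ref{S3} we prove, for $C^\infty$ systems under a weak rank condition, that the time component $\tau$ of every symmetry solves $\tau'''=\kappa\tau'$, where $\kappa$ is a constant of the system (Theorem \ref{T1}). Besides the M\"obius clock used in \cite{B}, only an exponential clock can give a BU symmetry,

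\noindent
- in Section \ref{S4} we prove the main result, a necessary and sufficient normal form for analytic systems having a BU symmetry that fixes an equilibrium, under two conditions on the linearization (Theorem \ref{T2}). We then describe the output maps of the M\"obius family and show that every homogeneous vector field with an admissible linear part produces one (Theorem \ref{T3}),

\noindent
- in Section \ref{S5} we make the list explicit for one output (Theorem \ref{T4}). The M\"obius family consists of the equations $(D_t-a)^ny=0$ and three nonlinear exceptions. The exceptions are classical objects: the Schwarzian equation and two real forms of an example studied in \cite{FL}. What we prove is that the list is complete,

\noindent
- in Section \ref{S6} we use the exponential clock to carry the design of \cite{B} over to nonlinear systems with positive weights (Theorem \ref{T5}).

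Our systems are the time-invariant ones of \cite{B}, $D_tx=F(x,d)$, $y=H(x,d)$, with $x\in\R^n$ and $y\in\R^p$. We consider symmetries that map $d=0$ to $d=0$, as Assumptions S.3 and LTS.3 of \cite{B} demand on their time ranges. These restrict to symmetries of the undisturbed system
\begin{equation}\label{sys}
D_tx=f(x),\qquad y=h(x),
\end{equation}
where $f=F(\cdot,0)$ and $h=H(\cdot,0)$ are $C^\infty$. It is \eqref{sys} that we classify. The proofs are in the Appendix.

\section{Notation}

\noindent$\blacktriangleright$ ({\sl vector fields}). $DX$ is the Jacobian of $X$, $L_X$ is the Lie derivative, and $[X,Y]=(\ad X)Y=DY\,X-DX\,Y$, so that $L_{[X,Y]}=L_XL_Y-L_YL_X$. A square matrix $M$ also denotes the vector field $Mx$, and brackets are always those of vector fields. For $s>0$, $s^M=e^{M\ln s}$.

\noindent$\blacktriangleright$ ({\sl outputs}). $\phi_t$ is the flow of $f$ and $h_t=h\circ\phi_t$. A vector field $X$ is \emph{$h$-projectable} if $L_Xh=\eta\circ h$ for some vector field $\eta$. We use the same term for germs and for formal power series.

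\noindent$\blacktriangleright$ ({\sl saturation}). $\operatorname{sat}_c$ is the componentwise projection onto $[-c,c]^n$.

\section{Clocks of a symmetry}\label{S3}

\subsection{Symmetries and time maps}

For \eqref{sys}, the symmetry condition of \cite[Definition 4.1]{B} takes the following form.

\begin{definition}
(\textit{Symmetries and clocks}). A \emph{symmetry} of \eqref{sys} is a $C^\infty$ vector field $\bg=\tau(t)\partial_t+\xi(t,x)\partial_x+\eta(t,y)\partial_y$ such that
\begin{equation}\label{sym}
\partial_t\xi+[f,\xi]=\tau'f,\qquad L_\xi h=\eta(t,h).
\end{equation}
Its \emph{clock} is $\tau$, and its \emph{time map} $t\mapsto t_\pp$ is the flow of $\tau\partial_t$ with parameter $\pp$. The symmetry is \emph{BU} if for each $\pp>0$ there is $T_\pp\in(0,\infty)$ such that $t_\pp$ is defined on $[0,T_\pp)$ and tends to $+\infty$ as $t\nearrow T_\pp$. It is \emph{CBU} if moreover $T_\pp\searrow0$ as $\pp\to+\infty$ (\cite[Definition 3.3]{B}). It \emph{fixes the origin} if $\xi(t,0)\equiv0$. \fin
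\end{definition}

Symmetries form a Lie algebra containing $\partial_t$. We call $Q=\xi(0,\cdot)-\tau(0)f$ the \emph{characteristic} of $\bg$. The first equation in \eqref{sym} says that $\xi-\tau f$ commutes with $\partial_t+f$. Hence \eqref{sym} is equivalent to
\begin{equation}\label{char}
\xi(t,\cdot)=(\phi_t)_*Q+\tau(t)f,\qquad Q+\tau(t)f\ \text{ is $h_t$-projectable for each $t$}.
\end{equation}
The bracket $[\bg_1,\bg_2]$ has characteristic $[Q_1,Q_2]$ and clock $[\tau_1,\tau_2]=\tau_1\tau_2'-\tau_1'\tau_2$.

\subsection{The two BU clocks}

Every function is a clock of $D_tx=0$, $y=x$. The next assumption excludes outputs that, like this one, obey a first-order equation of their own. It does not require observability.

\textbf{\emph{Assumption C}}: There is a point $x_0$ such that $\ker Dh(x)\not\subseteq\ker D(L_fh)(x)$ for all $x$ near $x_0$. \fin

\begin{theorem}\label{T1}
Under Assumption C there is $\kappa\in\R$ such that, for every open interval $I$, the clock of every symmetry defined near $I\times\{x_0\}\times\{h(x_0)\}$ satisfies
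\begin{equation}\label{clock}
\tau'''=\kappa\,\tau'.
\end{equation}
\end{theorem}

\begin{corollary}\label{C1}
Let Assumption C hold, and let all maps below be defined for $x$ near $x_0$.

(i) If \eqref{sys} has a BU symmetry, then either $\kappa=0$ and it has symmetries with clocks $1,t,t^2$, or $\kappa=\lambda^2$ with $\lambda>0$ and it has symmetries with clocks $1,e^{\lambda t}$. These fix the origin if the given one does. In both cases \eqref{sys} has a CBU symmetry.

(ii) Suppose that a smooth change of variables $(\theta(t),X(t,x),Y(t,y))$, defined for $a<t<T<\infty$ and with $\theta'>0$, carries \eqref{sys} into a time-invariant system, not necessarily the same one. If $\theta\to+\infty$ as $t\nearrow T$, then $\theta'\sim c\,(T-t)^{-m}$ with $c>0$ and $m\in\{1,2\}$. \fin
\end{corollary}

In the two cases of (i), the solutions of \eqref{clock} are vector fields of degree at most two in the variable $t$, respectively $e^{-\lambda t}$. The time maps are therefore M\"obius transformations of that variable.

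\section{Normal forms}\label{S4}

\subsection{Two families of systems}

\begin{definition}
(\textit{Exponential family}). A system is of \emph{type E} if it has the form
\begin{equation}\label{E}
D_tz=N(z)-\lambda Gz,\qquad w=Cz,
\end{equation}
where $\lambda>0$, $G$ is a real matrix diagonalizable over $\CC$, $CG=G_wC$ for some matrix $G_w$, $N(0)=0$ and $[G,N]=N$. \fin
\end{definition}

The last condition means $N(s^Gz)=s\,s^GN(z)$: the field $N$ is homogeneous of degree one. No sign is imposed on the eigenvalues of $G$. Substitution in \eqref{sym} shows that
\[
\tau=(e^{\lambda t}-1)/\lambda,\qquad \xi=-e^{\lambda t}Gz,\qquad \eta=-e^{\lambda t}G_ww
\]
is a symmetry of \eqref{E}. Its group is
\begin{equation}\label{group}
1-e^{-\lambda t_\pp}=e^{\pp}(1-e^{-\lambda t}),\qquad z_\pp=\mu^{-G}z,\qquad w_\pp=\mu^{-G_w}w,\qquad
\mu=\frac{\partial t_\pp}{\partial t}=\frac1{1-e^{-\lambda(T_\pp-t)}},
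\end{equation}
with $T_\pp=-\lambda^{-1}\ln(1-e^{-\pp})$. So this symmetry is CBU.

\begin{example}\label{duf}
{\sl (A Duffing oscillator)}. In the coordinates $z=(y,D_ty+\lambda y)$, the equation
\[
D_t^2y+3\lambda D_ty+2\lambda^2y+y^3=d
\]
is of type E for $d=0$, with $N=(z_2,-z_1^3)$ and $G=\operatorname{diag}\{1,2\}$. It is the known integrable case of the damped anharmonic oscillator \cite{ESC}. \fin
\end{example}

For the second family, take coordinates $z_{ij}$, $1\le j\le n_i$, with $\sum_in_i=n$, and put $z_{i0}=z_{i,n_i+1}=0$. Define linear vector fields by
\begin{equation}\label{bank}
L_{N_0}z_{ij}=z_{i,j+1},\qquad L_{E_0}z_{ij}=\Big(\frac{n_i+1}2-j\Big)z_{ij},\qquad L_{K_0}z_{ij}=(j-1)(n_i-j+1)z_{i,j-1}.
\end{equation}
Thus $N_0$ is a bank of integrator chains, and $(N,E,K)=(N_0,E_0,K_0)$ satisfies the $\mathfrak{sl}_2$ relations
\begin{equation}\label{sl2}
[N,E]=N,\qquad [E,K]=K,\qquad [K,N]=2E.
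\end{equation}

\begin{definition}
(\textit{M\"obius family}). A system is of \emph{type M} if it has the form
\begin{equation}\label{M}
D_tz=N_0z,\qquad w=h(z),
\end{equation}
where $h(0)=0$ and both $E_0$ and $K_0$ are $h$-projectable. \fin
\end{definition}

By \eqref{sl2}, the pair $\tau=t^2$, $\xi=(2tE_0+K_0)z$ defines a CBU symmetry of \eqref{M}, with $t_\pp=t/(1-\pp t)$. For one chain of length two and $h=z_1$, it is the symmetry found in \cite{B}.

\subsection{Classification}

Let $A=Df(0)$ and $C=Dh(0)$.

\textbf{\emph{Assumption A.1}}: $f$ and $h$ are analytic near the origin and vanish there, $C$ has rank $p$, and $(C,A)$ is observable. \fin

\textbf{\emph{Assumption A.2}}: No mode is measured directly: no left eigenvector of $A$ is a complex linear combination of the rows of $C$. \fin

Assumption A.2 says that the row spaces of $Ce^{At}$, $t\in\R$, have trivial intersection, since this intersection is the largest $A$-invariant subspace of the row space of $C$. It follows from A.1 if $p=1$ and $n\ge2$, and more generally if all observability indices are at least two. Under A.1 and A.2 the rank of $D(h,L_fh)$ exceeds $p$ at the origin, so Assumption C holds with $x_0=0$.

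In this section and the next, systems are germs at the origin and symmetries are defined near $\R\times\{0\}\times\{0\}$. A \emph{moving frame} is an analytic change of coordinates $x=X(t,z)$, $y=Y(t,w)$ near this set, with $X(t,0)=0$ and $Y(t,0)=0$. It leaves $t$, and hence all clocks, unchanged.

\begin{theorem}\label{T2}
Under Assumptions A.1 and A.2, system \eqref{sys} has a BU symmetry that fixes the origin if and only if a moving frame transforms it into an analytic system of type E or of type M. Type E occurs when $\kappa=\lambda^2>0$ and type M when $\kappa=0$. \fin
\end{theorem}

\begin{remark}
The hypothesis provides one $C^\infty$ symmetry, with arbitrary dependence on $t$ and $x$. The difficulty is that its brackets with $\partial_t$ close only modulo symmetries with zero clock. For type M this is resolved by Levi's theorem. For type E the algebra of clocks may be solvable, and we use instead a periodicity in imaginary time: as a formal series, $y(t+2\pi i/\lambda)$ is a function of $y(t)$. \fin
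\end{remark}

\subsection{Output maps of the M\"obius family}

The nonlinearity of a type M system lies entirely in its output map. The linear part $C$ of this map satisfies
\begin{equation}\label{lin}
CE_0=E_wC,\qquad CK_0=K_wC
\end{equation}
for some matrices $E_w$ and $K_w$. Given such a $C$ of rank $p$, let $\mathcal H$ be the set of analytic germs of vector fields $k(w)=K_ww+O(\|w\|^2)$ on $\R^p$ that are homogeneous in the sense that $[E_w,k]=k$. Consider the equations
\begin{equation}\label{hk}
h(z)=Cz+O(\|z\|^2),\qquad L_{E_0}h=E_wh,\qquad L_{K_0}h=k\circ h.
\end{equation}
Each solution gives a type M system, whose symmetry has output component $\eta=2tE_ww+k(w)$.

\begin{theorem}\label{T3}
Let $C$ have rank $p$ and satisfy \eqref{lin}.

(i) After an analytic change of output coordinates, every analytic type M output map with linear part $C$ solves \eqref{hk} for some $k\in\mathcal H$.

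(ii) For every $k\in\mathcal H$, \eqref{hk} has an analytic solution.

(iii) Suppose that there are $p$ chains, all with $n_i\ge2$, and that $Cz=(z_{11},\dots,z_{p1})$. Give $w_i$ the weight $(n_i-1)/2$. Then $\mathcal H$ consists of the polynomial fields without linear terms whose $i$-th component has weight $(n_i+1)/2$. For each $k\in\mathcal H$, the solution of \eqref{hk} is unique up to an analytic change of state coordinates preserving $N_0$, $E_0$ and $K_0$. \fin
\end{theorem}

\begin{example}
By Theorem \ref{T3}, each homogeneous cubic vector field on $\R^p$ determines a system of order $2p$ with a CBU symmetry, and each homogeneous quadratic field determines one of order $3p$. For $k=(0,w_1^3)$ the solution is $h=(z_{11},\,z_{21}+z_{11}^2z_{12})$. This is the system $D_t^2w_1=0$, $D_t^2w_2=2(D_tw_1)^3$, known for its large symmetry algebra (\cite{CDT}, \cite{BLP}). \fin
\end{example}

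\section{Single-output systems}\label{S5}

\begin{theorem}\label{T4}
Let $p=1$, $n\ge2$, and let Assumption A.1 hold. System \eqref{sys} has a BU symmetry that fixes the origin if and only if time-independent analytic changes of state and output coordinates bring it, near the origin, to one of the following forms:

(a) for some $\lambda>0$ and $r\in\R$,
\[
D_tz_j=z_{j+1}-\lambda(r+j-1)z_j\quad(1\le j\le n),\qquad w=z_1,
\]
where $z_{n+1}$ stands for an analytic function $\varphi(z)$ with $\varphi(0)=0$, homogeneous of degree $r+n$ for the weights $r,r+1,\dots,r+n-1$;

(b) $(D_t-a)^nw=0$ for some $a\in\R$;

(c$_\pm$) $n=2$ and
\[
D_tz_1=z_2,\qquad D_tz_2=0,\qquad w=\frac{z_1}{\sqrt{1\pm z_1z_2}};
\]

(d) $n=3$ and
\[
D_t^3w=\frac32\,\frac{(D_t^2w)^2}{1+D_tw}.
\]
Form (a) has $\kappa=\lambda^2$, and the others have a symmetry with clock $t^2$. No moving frame makes (c$_+$), (c$_-$) or (d) linear, or carries one of them into another. \fin
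\end{theorem}

\begin{remark}
{\sl (Linear systems)}. For a linear system, fixing the origin is no restriction: differentiating \eqref{sym} at $x=0$ shows that the linear part of a symmetry is a symmetry with the same clock. Hence an observable single-output pair $(C,A)$ with $n\ge2$ has a BU symmetry exactly when the eigenvalues of $A$ form a real arithmetic progression, possibly constant. This agrees with the classical theory of scalar linear equations \cite{ML}. \fin
\end{remark}

\begin{remark}
{\sl (On the hypotheses)}. Analyticity cannot be dropped. In the spirit of a counterexample in \cite{GS}, put $J=2yD_t^2y-(D_ty)^2$ and consider
\[
D_t^3y=e^{-1/J}/y^2\ \text{ if }J>0,\qquad D_t^3y=0\ \text{ if }J\le0.
\]
The right-hand side is $C^\infty$, because $1/|y|\le2|D_t^2y|/J$ where $J>0$. The prolongation of $t^2\partial_t+2ty\partial_y$ annihilates $J$ and $y^2D_t^3y$, so it is a CBU symmetry fixing the origin. For fixed $y\ne0$, however, the right-hand side is not analytic in $(D_ty,D_t^2y)$ at $(0,0)$, and no smooth change of $y$ repairs this.

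Symmetries that move the equilibrium are covered by Theorem \ref{T1} but not by the normal forms. The Chazy equation \cite{CO} is the classical example. \fin
\end{remark}

\section{Observers from the exponential clock}\label{S6}

If $G$ has positive eigenvalues, the group \eqref{group} drives every bounded trajectory to the origin as $t\nearrow T_\pp$. A local observer in the transformed variables is then sufficient. Consider
\begin{equation}\label{plant}
D_tx=N(x)-\lambda Gx+d,\qquad y=Cx.
\end{equation}

\textbf{\emph{Assumption O}}: For $d=0$, \eqref{plant} is of type E on $\R^n$, with $N$ of class $C^1$ and $G=\operatorname{diag}_i\{r_i\}$, $r_i>0$. The pair $(C,A)$, $A=DN(0)-\lambda G$, is observable. With $\bar r=\max_ir_i$, there is $\rho\in(\bar r-1,\bar r]$ such that $d_i\equiv0$ whenever $r_i<\rho$. \fin

Fix $\alpha>\lambda(\bar r+1)$. Choose a matrix $\Lambda$ and an inner product, with norm $|\cdot|$, such that $\langle e,(A-\Lambda C)e\rangle\le-2\alpha|e|^2$. Let $\widetilde N(x)=N(x)-DN(0)x$, and choose $c>0$ so small that $\widetilde N\circ\operatorname{sat}_c$ is $\alpha$-Lipschitz for $|\cdot|$. Given $T>0$, put $\mu(t)=(1-e^{-\lambda(T-t)})^{-1}$ and define the filter
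\begin{equation}\label{obs}
D_t\chi=\mu\big(A\chi+\widetilde N(\operatorname{sat}_c\chi)+\Lambda(\mu^{-G_w}y-C\chi)\big),\qquad \widehat x=\mu^G\chi.
\end{equation}

\begin{theorem}\label{T5}
Under Assumption O, for every solution of \eqref{plant} on $[0,T]$ with bounded measurable $d$, and for every $\chi(0)$, the solution of \eqref{obs} exists on $[0,T)$ and
\[
\|x(t)-\widehat x(t)\|=O\big((T-t)^{\rho+1-\bar r}\big)\to0\qquad\text{as }t\nearrow T.
\]
\end{theorem}

The design uses no bound on $x$ or $d$. Diverging gains of this kind are standard (\cite{HK}), and we claim no robustness to measurement noise (see \cite{ASHG}). The point is that \eqref{obs} is the image of a time-invariant observer under an exact symmetry of a nonlinear plant.

\textbf{\emph{Example}} \emph{\ref{duf}} \textbf{\emph{(continued)}}. Assumption O holds with $\rho=\bar r=2$. For every initial state and every bounded force $d$, the estimation error is $O(T-t)$. \fin

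\section{Conclusions}

Under Assumption C, a time-invariant system admits only two kinds of BU clock. For analytic systems satisfying Assumptions A.1 and A.2, and symmetries fixing the origin, both kinds come from a homogeneous vector field. This field lives on the state space for the exponential clock and on the output space for the M\"obius clock. The normal forms are local. We have not classified time-varying systems or systems with directly measured modes.

\appendix[Proofs of the results]

\emph{Proof of Theorem \ref{T1}}. Let $W$ be the space of germs at $t=0$ of clocks of symmetries defined near $(0,x_0,h(x_0))$. It is a Lie algebra containing $1$, so it is closed under differentiation.

Suppose that the characteristic $Q$ of such a symmetry has zero $1$-jet at $x_0$. Then $Q_t=(\phi_t)_*Q$ has zero $1$-jet at $\phi_t(x_0)$. Differentiate
\[
L_{Q_t}h+\tau(t)L_fh=\eta(t,h)
\]
at this point along a vector $v\in\ker Dh\setminus\ker D(L_fh)$, which exists for small $t$. We get $\tau(t)D(L_fh)v=0$, so $\tau=0$ near $0$. By linearity, $\dim W\le n+n^2$.

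Therefore $W\otimes\CC$ is spanned by finitely many functions $t^je^{\nu t}$, $0\le j<m_\nu$. Suppose that $\nu,\nu'$ are nonzero exponents with $|\nu'|\le|\nu|$ and $\nu'\ne\pm\nu$. The identity
\[
[e^{\nu t},e^{(\nu'+j\nu)t}]=(\nu'+(j-1)\nu)\,e^{(\nu'+(j+1)\nu)t}
\]
has a nonzero coefficient for all $j\ge0$ and produces infinitely many exponents. So the exponents lie in a set $\{0,\pm\nu\}$.

If an exponent $\nu\ne0$ occurs, then $te^{\nu t}\notin W\otimes\CC$, because $[e^{\nu t},te^{\nu t}]=e^{2\nu t}$. It follows that $t\notin W$, because $[t,e^{\nu t}]=(\nu t-1)e^{\nu t}$. Then \eqref{clock} holds on $W$ with $\kappa=\nu^2$, which is real since $\bar\nu=\pm\nu$. Otherwise $W$ consists of polynomials. Their degree is at most two, since $[t^2,t^j]=(j-2)t^{j+1}$, and \eqref{clock} holds with $\kappa=0$.

Time translates of symmetries are symmetries, so the same equation holds near every point of $I$. \fin

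\medskip
\emph{Proof of Corollary \ref{C1}}. (i) If $\tau(t)\le c(1+t)$ for $t\ge0$, with $c>0$, then $t_\pp\le(1+t)e^{c\pp}$ and the symmetry is not BU. By \eqref{clock}, either $\kappa=0$ and $t^2$ occurs in $\tau$, or $\kappa=\lambda^2>0$ and $e^{\lambda t}$ occurs in $\tau$. Linear combinations of $\partial_t$ and the symmetries $(\ad\partial_t)^j\bg$ then have the stated clocks, and they fix the origin if $\bg$ does. The clocks $t^2$ and $(e^{\lambda t}-1)/\lambda$ are CBU; their time maps are given in Section \ref{S4}.

(ii) The pull-back of the time translation of the new system is a symmetry of \eqref{sys} with clock $1/\theta'$. This clock extends to a nonzero solution of \eqref{clock}, which vanishes at $T$ because $\theta\to\infty$. A nonzero solution of a third-order linear equation has zeros of order at most two. \fin

\medskip
Besides the finite-dimensional representation theory of $\mathfrak{sl}_2$, we shall use three classical results.

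\noindent(R1) (Levi.) A surjective homomorphism from a finite-dimensional real Lie algebra onto a semisimple one has a right inverse that is a homomorphism.

\noindent(R2) (\cite{GS}, \cite{Ku}.) A finite-dimensional semisimple Lie algebra of real analytic vector fields vanishing at the origin becomes linear in suitable local analytic coordinates.

\noindent(R3) (Poincar\'e.) An analytic vector field $x+O(\|x\|^2)$ becomes the field $x$ in suitable local analytic coordinates.

Under Assumptions A.1 and A.2, let $\mathfrak g$ be the Lie algebra of analytic symmetries fixing the origin, taken as germs along the time axis. Let $\mathfrak k$ be the ideal of those with zero clock. An element of $\mathfrak g$ is determined by its characteristic. Indeed, $f$ is not $h_t$-projectable, by Assumption C, so $Q=0$ in \eqref{char} forces $\tau=0$. The next lemma adapts the standard argument for overdetermined systems of finite type \cite{Sp}.

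\begin{lemma}\label{L1}
Let Assumptions A.1 and A.2 hold. Let $Q$ be a formal vector field at the origin and $\tau$ a real function such that $Q+\tau(t)f$ is $h_t$-projectable for all $t\in\R$. Then $Q$ converges. Moreover, $\dim\mathfrak g<\infty$.
\end{lemma}

\emph{Proof}. For each $t$ and each field $v$ in an analytic frame of $\ker Dh_t$, we have
\begin{equation}\label{pde}
L_vL_Qh_t=-\tau(t)L_vL_fh_t.
\end{equation}
These are linear first-order equations for $Q$ with analytic coefficients. Their principal symbols at the origin are $(\ell,q)\mapsto\ell(v(0))\,Ce^{At}q$.

Suppose that all the symbols vanish at a complex covector $\ell$ and a complex vector $q\ne0$. By observability, $Ce^{At}q\ne0$ except for isolated $t$. So $\ell$ annihilates $\ker Ce^{At}$ for a dense set of $t$, and hence for all $t$. Assumption A.2 gives $\ell=0$.

Select finitely many equations \eqref{pde} whose symbols span all the others. Their symbol matrix $P(\ell)$ is injective for every complex $\ell\ne0$. By the Nullstellensatz, its maximal minors generate an ideal containing all monomials of some degree $m\ge1$. Cramer's rule then gives $\ell^\beta I=S_\beta(\ell)P(\ell)$ for $|\beta|=m$, where the $S_\beta$ may be taken to be real polynomial matrices, homogeneous of degree $m-1$.

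Apply the operators $S_\beta(\partial)$ to the selected equations. In the resulting system, the coefficient matrix of the derivatives of order $m$ is the identity at the origin, so we can solve for these derivatives nearby. Hence $U=(\partial^\beta Q)_{|\beta|<m}$ satisfies $\partial_iU=M_i(x)U+b_i(x)$, with $M_i$ and $b_i$ analytic. The $M_i$ do not depend on $Q$ or $\tau$, and $b_i=0$ if $\tau=0$. The equation
\begin{equation}\label{euler}
\textstyle\sum_ix_i\partial_iU=\sum_ix_i(M_iU+b_i)
\end{equation}
determines the series $U$ from $U(0)$, degree by degree.

Equation \eqref{euler} also has an analytic solution with this value at $0$. To see this, solve $\partial_su=\sum_ix_i(M_i(sx)u+b_i(sx))$ with $u(0,x)=U(0)$. Uniqueness gives $u(s,x)=u(1,sx)$, so the analytic function $u(1,\cdot)$ solves \eqref{euler}. Thus $Q$ converges.

For $\tau=0$, the field $Q$ is determined by $U(0)$, so $\dim\mathfrak k<\infty$. Finally, $\dim\mathfrak g/\mathfrak k\le3$ by Theorem \ref{T1}. \fin

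\medskip
\emph{Proof of Theorem \ref{T2}}. Sufficiency follows from the symmetries displayed in Section \ref{S4}. For necessity, apply Lemma \ref{L1} to the Taylor series of the characteristic of the given symmetry. Its clock is analytic by \eqref{clock}, so \eqref{char} defines an element of $\mathfrak g$ with the same clock. By Corollary \ref{C1}, the clocks of $\mathfrak g$ either form the span of $1,t,t^2$ or include $e^{\lambda t}$ with $\lambda>0$.

\emph{Step 1: straightening}. Let $\bg_0=\partial_t+\xi_0\partial_x+\eta_0\partial_y\in\mathfrak g$. The flows $X(t,\cdot)$ and $Y(t,\cdot)$ of the time-dependent fields $\xi_0$ and $\eta_0$, started at $t=0$, define a moving frame in which $\bg_0=\partial_t$. The transformed system admits $\partial_t$ as a symmetry and is therefore time-invariant. Evaluating at $t=0$ shows that its drift is $f-\xi_0(0,\cdot)$ and its output map is $h$. Its maps $h_t$ differ from the old ones by diffeomorphisms of the output space. So the row spaces of $Ce^{At}$ are unchanged, and Assumptions A.1 and A.2 persist. If $\bg_0=\partial_t$, the frame is the identity.

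\emph{Step 2: the case $\kappa=0$}. The clocks form a Lie algebra isomorphic to $\mathfrak{sl}_2(\R)$. By (R1) there are $\bg_0,\bg_1,\bg_2\in\mathfrak g$ with clocks $1,t,t^2$ such that
\[
[\bg_0,\bg_1]=\bg_0,\qquad[\bg_0,\bg_2]=2\bg_1,\qquad[\bg_1,\bg_2]=\bg_2.
\]
Straighten $\bg_0$ and call the new drift $N$. By the first two relations, the state components of $\bg_1$ and $\bg_2$ are $E(z)$ and $2tE(z)+K(z)$. Both $E$ and $K$ vanish at the origin and are $h$-projectable. The third relation gives $[E,K]=K$. Equation \eqref{sym} for $\bg_2$ reads $2E+2t[N,E]+[N,K]=2tN$. So \eqref{sl2} holds.

By (R2), the fields $N,E,K$ are linear in suitable coordinates. Decomposing the linear forms into irreducible $\mathfrak{sl}_2$-modules gives \eqref{bank}. The system is of type M.

\emph{Step 3: the case $\kappa=\lambda^2$, periodicity}. Let $\mathcal J_m$ be the algebra of complex formal series in $x$ modulo terms of degree greater than $m$. Let $\mathcal Y_m\subset\mathcal J_m$ be the image of the series in $h$. A formal field vanishing at the origin is $h_t$-projectable exactly when its Lie derivative preserves $e^{tL_f}\mathcal Y_m$ for all $m$.

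The semisimple and nilpotent parts of $L_f$ on the $\mathcal J_m$ are real derivations, compatible as $m$ varies. They give the usual Jordan--Chevalley decomposition $f=f_s+f_n$ into commuting real formal fields. We claim that $f_n$ is $h$-projectable.

Let $Q$ be the characteristic of an element of $\mathfrak g$ with clock $e^{\lambda t}$. On $\mathcal J_m$ put
\[
S(t)=\exp\Big(\frac{1-e^{-\lambda t}}\lambda L_Q\Big)e^{tL_f},\qquad\text{so that}\qquad
S^{-1}S'=e^{-\lambda t}\,e^{-tL_f}(L_Q+e^{\lambda t}L_f)e^{tL_f}.
\]
By \eqref{char}, $S^{-1}S'$ preserves $\mathcal Y_m$ for real $t$. Since $S(0)=I$, so does $S(t)$. As $S$ is entire, $S(t)$ preserves $\mathcal Y_m$ for complex $t$ as well.

At $t=2\pi i/\lambda$ the first factor of $S$ is the identity. Hence $\exp(2\pi iL_f/\lambda)$ preserves $\mathcal Y_m$. The unipotent part of this operator is $\exp(2\pi iL_{f_n}/\lambda)$. Both this part and its logarithm are polynomials in the operator, so $L_{f_n}$ preserves $\mathcal Y_m$. This proves the claim.

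Since $f_n$ commutes with $f$, it is $h_t$-projectable for all $t$. By Lemma \ref{L1} it converges, and it is the state component of an element of $\mathfrak k$. Let $\bg_0$ be the sum of this element and $\partial_t$. The characteristic of $\bg_0$ is $-f_s$.

\emph{Step 4: splitting the drift}. Because $\dim\mathfrak g<\infty$, the map $\bg\mapsto L_Q$ embeds $\mathfrak g$ in $\operatorname{End}\mathcal J_m$ for large $m$. It sends $\bg_0$ to a semisimple operator, so $\ad\bg_0$ is semisimple on $\mathfrak g$. On clocks, $\ad\bg_0$ acts as differentiation. Hence there is $\bg\in\mathfrak g$ with clock $e^{\lambda t}$ and $[\bg_0,\bg]=\lambda\bg$.

Straighten $\bg_0$. The drift becomes $f_s$, and the state component of $\bg$ becomes $\lambda e^{\lambda t}E(z)$, where $E$ is analytic, $h$-projectable and zero at the origin. With $N=f_s-\lambda E$, equation \eqref{sym} reads $[N,E]=N$. It remains to make $E$ and $h$ linear simultaneously.

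\emph{Step 5: linearizing $E$}. On each $\mathcal J_m$ we have $L_{f_s}=e^{L_N/\lambda}(\lambda L_E)e^{-L_N/\lambda}$, so $L_E$ is semisimple. Lifting eigenvectors from each $\mathcal J_m$ to the next gives complex formal coordinates in which $E$ is linear and diagonal.

Let $\omega_1=1,\omega_2,\dots,\omega_l$ be a basis of the $\mathbb Q$-span of $1$ and the eigenvalues of $DE(0)$. Write $E=\sum_j\omega_jE^{(j)}$, where the $E^{(j)}$ are diagonal in these coordinates with rational eigenvalues. On the eigenspace of $L_E$ with eigenvalue $\sum_jq_j\omega_j$, the operator $L_{E^{(j)}}$ equals $q_j$. So it is a polynomial in $L_E$ on each $\mathcal J_m$, and $E^{(j)}$ is $h$-projectable.

The operator $L_N$ lowers the eigenvalues of $L_E$ by $1$. Hence for $j\ge2$ the field $E^{(j)}$ commutes with $N$, and therefore with $f_s$. Lemma \ref{L1} for the system $(f_s,h)$, applied to real and imaginary parts, shows that these $E^{(j)}$ converge. Then $E^{(1)}$ converges too.

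The flows of the fields $iE^{(j)}$ commute and are periodic. They generate a compact torus $\mathbb T$ of holomorphic germs fixing the origin. This torus is stable under complex conjugation, because the conjugate of each $E^{(j)}$ is a rational combination of $E^{(1)},\dots,E^{(l)}$. Take real analytic coordinates in which $h=Cz$, and form Bochner's average with respect to Haar measure,
\[
\Phi(z)=\int_{\mathbb T}D\gamma(0)^{-1}\gamma(z)\,d\gamma .
\]
This map is real and tangent to the identity, and $\Phi\circ\gamma=D\gamma(0)\Phi$ for $\gamma\in\mathbb T$. So it linearizes each $E^{(j)}$, and hence $E$.

By projectability, $C\gamma(z)$ depends only on $Cz$. Thus $C\Phi(z)=\psi(Cz)$ for a local diffeomorphism $\psi$. In the coordinates $\Phi$ and $\psi$, the output is still $Cz$, and $E=-Gz$ with $G$ semisimple and $CG=G_wC$. The drift is $N-\lambda Gz$ with $[G,N]=N$. The system is of type E. \fin

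\medskip
\emph{Proof of Theorem \ref{T3}}. (i) The matrices $E_0$ and $E_w$ are diagonalizable with eigenvalues in $\frac12\mathbb Z$. Put
\[
\bar h(z)=\frac1{4\pi}\int_0^{4\pi}e^{-isE_w}h(e^{isE_0}z)\,ds .
\]
This map is real analytic, has linear part $C$, and satisfies $L_{E_0}\bar h=E_w\bar h$. It is a function of $h$, because the flow of $iE_0$ projects through $h$. So it arises from a change of output coordinates, and $L_{K_0}\bar h=k\circ\bar h$ for some analytic $k$ with linear part $K_w$. Projecting $[E_0,K_0]=K_0$ gives $[E_w,k]=k$.

(ii) We use $\mathfrak{sl}_2$ and an adapted norm, as in the theory of nilpotent normal forms (\cite{CS}, \cite{LS}). Say that a vector field $u$ has weight $j$ if $[E_0,u]=ju$. Rescale the coordinates $z_{ij}$ so that the matrices $N_0$ and $K_0$ are transposes of each other. Identify homogeneous polynomial maps with symmetric tensors, and give them the Hilbert--Schmidt norm.

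In each degree, $a=\ad K_0$ then has adjoint $a^*=\ad N_0$, and $aa^*=a^*a+2\ad E_0$. So $aa^*\ge2$ on weight $1$. The operator $\mathcal R=a^*(aa^*)^{-1}$ maps weight $1$ to weight $0$, satisfies $a\mathcal R=I$, and has norm at most $1/\sqrt2$ in every degree.

Homogeneous scalar polynomials satisfy $|u(z)|\le\|u\|\|z\|^{\deg u}$. They also satisfy $\|uv\|\le\|u\|\|v\|$, since symmetrization is an orthogonal projection. So the series $u=\sum_mu_m$ with $\|u\|_\delta=\sum_m\delta^m\|u_m\|<\infty$ form a Banach algebra of functions analytic on $\|z\|<\delta$.

Let $\widetilde k(w)=k(w)-K_ww$. Let $\sigma$ be a right inverse of $C$ with $E_0\sigma=\sigma E_w$, which exists because $E_0$ is diagonalizable. If $u$ has weight $0$, then $\sigma\widetilde k(C(z+u))$ has weight $1$. Consider the map
\[
u\mapsto\mathcal R\big(\sigma\widetilde k(C(z+u))\big)
\]
on the fields $u=O(\|z\|^2)$ of weight $0$ with $\|u\|_\delta\le\delta$. Since $\widetilde k$ is analytic and of second order, the values of this map have norm $O(\delta^2)$ and its Lipschitz constant is $O(\delta)$. For small $\delta$ it has a fixed point $u$. The map $h=C(z+u)$ satisfies $L_{E_0}h=E_wh$ and
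\[
L_{K_0}h=CK_0(z+u)+C[K_0,u]=K_wh+\widetilde k(h)=k(h).
\]

(iii) Here $K_w=0$ and $E_w=\operatorname{diag}_i\{(n_i-1)/2\}$ is positive, which gives the description of $\mathcal H$. Let $h$ and $\widetilde h$ solve \eqref{hk} with the same $k$. Let $u$, of degree $m\ge2$, be the lowest homogeneous part of $\widetilde h-h$. As $k$ has no linear terms, $L_{K_0}u_i=0$ and $L_{E_0}u_i=\frac{n_i-1}2u_i$.

Thus $u_i$ is zero or a highest weight vector in a finite-dimensional $\mathfrak{sl}_2$-module. The polynomials $U_{ij}=L_{N_0}^{j-1}u_i$ therefore obey the same relations \eqref{bank} as the $z_{ij}$. So the map $z+U(z)$ preserves $N_0,E_0,K_0$, and $h(z+U(z))$ is a solution of \eqref{hk} that agrees with $\widetilde h$ through degree $m$.

Iterating gives a formal map $\Phi$ that preserves the three fields and satisfies $\widetilde h=h\circ\Phi$. Put $\mathcal O_h=(L_{N_0}^{j-1}h_i)_{j\le n_i}$, an analytic map tangent to the identity. Then $\mathcal O_{\widetilde h}=\mathcal O_h\circ\Phi$, so $\Phi$ converges. \fin

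\medskip
\emph{Proof of Theorem \ref{T4}}. Assumption A.2 holds, as noted in Section \ref{S4}.

\emph{Step 1: symmetries with zero clock}. Let $Q\ne0$ be the characteristic of an element of $\mathfrak k$, and let $q$, of degree $m\ge1$, be its lowest homogeneous part. By \eqref{char}, $Ce^{At}q(x)$ is a multiple of $(Ce^{At}x)^m$ for each $t$.

By observability and analyticity, there are $t_0,\dots,t_n$ such that any $n$ of the rows $Ce^{At_j}$ are independent. Choose nonzero multiples $u_j$ of the forms $Ce^{At_j}x$ with $u_0=u_1+\dots+u_n$. Then $u_j(q)=a_ju_j^m$ for some constants $a_j$, and
\[
a_1u_1^m+\dots+a_nu_n^m=a_0(u_1+\dots+u_n)^m .
\]
Since $n\ge2$ and $q\ne0$, this forces $m=1$ and $a_0=\dots=a_n$. So an element of $\mathfrak k$ is determined by the linear part of its characteristic, and this linear part is scalar.

Suppose that $\mathfrak k\ne0$. By (R3) we may assume that it is spanned by an element with characteristic $x$. The bracket of this element with any element of $\mathfrak g$ lies in $\mathfrak k$ and has zero linear part, so it vanishes. Hence all characteristics are linear, including $-f$, that of $\partial_t$. Applying (R3) to the projection of the field $x$ through $h$, we get $Dh(x)x=h(x)$, so $h$ is linear too. In summary, if $\mathfrak k\ne0$, then the system and all of $\mathfrak g$ are linear in suitable time-independent coordinates.

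\emph{Step 2: the listed systems}. Form (a) is of type E. Form (b) becomes a chain of integrators when $w$ is multiplied by $e^{-at}$. In (c$_\pm$) we have $E_0=\frac12(z_1\partial_{z_1}-z_2\partial_{z_2})$ and $K_0=z_1\partial_{z_2}$, so $L_{E_0}w=w/2$ and $L_{K_0}w=\mp w^3/2$. These two systems are of type M.

Equation (d) says that $t+w(t)$ has zero Schwarzian derivative, that is, it is a M\"obius function of $t$. This property is preserved by applying $s\mapsto s/(1-\pp s)$ to both $t$ and $t+w$. So the prolongation of $t^2\partial_t+(2tw+w^2)\partial_w$ is a CBU symmetry fixing the origin.

In (c$_\pm$) and (d), the field $\eta(0,\cdot)$ is nonzero and has zero linear part. By Step 1, these systems have $\mathfrak k=0$. Every linear system, even a time-varying one, has the scaling symmetry with zero clock. So no moving frame makes them linear.

Since $\mathfrak k=0$, their element of $\mathfrak g$ with clock $t^2$ is unique. Hence the conjugacy class of $\eta(0,\cdot)$ is invariant under moving frames. The fields $-w^3/2$, $w^3/2$ and $w^2$ are pairwise nonconjugate, so the three systems are inequivalent.

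\emph{Step 3: necessity when $\kappa>0$}. In the proof of Theorem \ref{T2}, $f_n$ is the characteristic of an element of $\mathfrak k$ and has nilpotent linear part. By Step 1, $f_n=0$. So \eqref{E} is reached by time-independent changes, and $CG=rC$ for some $r\in\R$.

The functions $\zeta_j=L_N^{j-1}(Cz)$ satisfy $L_G\zeta_j=(r+j-1)\zeta_j$. Hence $L_f\zeta_j=\zeta_{j+1}-\lambda(r+j-1)\zeta_j$. In particular, $\zeta_j$ is obtained by applying to $h$ a monic polynomial in $L_f$ of degree $j-1$. By observability, $\zeta_1,\dots,\zeta_n$ are coordinates. This is (a), with $\varphi=\zeta_{n+1}$.

\emph{Step 4: necessity when $\kappa=0$}. The element $\bg_0$ in the proof of Theorem \ref{T2} differs from $\partial_t$ by an element of $\mathfrak k$. If $\mathfrak k\ne0$, the system is linear and the straightened drift is $(A-aI)x$ for some $a\in\R$. It is conjugate to $N_0$, so $A-aI$ is nilpotent. This is (b).

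If $\mathfrak k=0$, the frame is the identity, and \eqref{M} is reached by time-independent changes. Observability with one output allows only one chain. The scalar $K_w$ is an eigenvalue of the nilpotent matrix $K_0$. So $CK_0=0$, and we may take $Cz=z_1$.

By Theorem \ref{T3}, the system is determined by a polynomial $k(w)$ of weight $(n+1)/2$, where $w$ has weight $(n-1)/2$. We have $k\ne0$, since otherwise the system is linear and $\mathfrak k\ne0$. Thus $k=cw^m$ with $c\ne0$ and
\[
(n-1)(m-1)=2 .
\]
Replacing $h(z)$ by $\varepsilon h(z/\varepsilon)$, $\varepsilon\ne0$, multiplies $c$ by $\varepsilon^{1-m}$. For $(n,m)=(2,3)$ we reach $c=\mp1/2$, and uniqueness gives (c$_\pm$). For $(n,m)=(3,2)$ we reach $c=1$, so there is only one equivalence class. By Step 2, it contains (d). \fin

\medskip
\emph{Proof of Theorem \ref{T5}}. The filter is globally Lipschitz in $\chi$ on compact subintervals of $[0,T)$, so its solution exists on $[0,T)$. We have $\mu\ge1$ and $D_t\mu=\lambda\mu(\mu-1)$. By homogeneity, $x_\pp=\mu^{-G}x$ satisfies
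\[
D_tx_\pp=\mu\big(Ax_\pp+\widetilde N(x_\pp)\big)+\mu^{-G}d,\qquad Cx_\pp=\mu^{-G_w}y .
\]
Since $x$ is bounded on $[0,T]$ and $\mu\to\infty$, we have $x_\pp=\operatorname{sat}_cx_\pp$ for $t$ near $T$. For almost all such $t$, the error $e=x_\pp-\chi$ satisfies $D_t|e|\le-\alpha\mu|e|+M\mu^{-\rho}$, with a constant $M$. Then $v=\mu^{\rho+1}|e|$ satisfies
\[
D_tv\le\mu\big(M-(\alpha-\lambda(\rho+1))v\big).
\]
As $\alpha>\lambda(\rho+1)$, the function $v$ is bounded. Hence $x-\widehat x=\mu^Ge=O(\mu^{\bar r-\rho-1})$, and the claim follows from $\mu\sim1/(\lambda(T-t))$. \fin

\end{document}
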